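# Optimal Asynchronous Speedup for Sparse Convex Composition Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Asynchronous composition optimization is known to achieve linear speedup when the outer components are sparse and the delay is small. We determine how much parallelism sparsity allows. Consider $n$ convex outer components, each reading $d$ coordinates of an affine inner function, with a known convex regularizer. We give an algorithm that finds an $\epsilon$-accurate solution under delay $\tau$ with $\tilde O(n+\tau\epsilon^{-1/3})$ outer queries for smooth components and $\tilde O(n+\tau\epsilon^{-1/2})$ for Lipschitz components. It never needs more than $\tilde O(n+\tau\sqrt n)$. Here $\tilde O$ hides a polynomial in $d$ and logarithms. Thus $T$ parallel rounds give error $\tilde O(T^{-3})$ in the smooth case, beyond the $T^{-2}$ limit for dense problems, using only $\tilde O(1)$ passes in total. For logarithmic $d$, we prove matching lower bounds for all randomized algorithms whenever $\epsilon\ge 1/n$ in the smooth case and $\epsilon\ge n^{-2/3}$ in the Lipschitz case.

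## Introduction

Policy evaluation and risk management lead to objectives with one average nested inside another (Wang, Fang, and Liu 2017). We study the regularized finite-sum form

$$\min_{x\in\mathbb R^N} H(x)=f(x)+h(x),\tag{1}$$

$$f(x)=\frac1{n_1}\sum_{i=1}^{n_1}F_i\big(G(x)_{S_i}\big),\qquad G(x)=\frac1{n_2}\sum_{j=1}^{n_2}G_j(x).\tag{2}$$

Here $G_j:\mathbb R^N\to\mathbb R^M$, and $F_i$ reads only a known set $S_i$ of at most $d$ coordinates. The regularizer $h$ is convex and need not be smooth or separable.

Wang et al. (2019) introduced the asynchronous method Async-ProxSCVR for composition problems. Their strongly convex analysis assumes sparse outer components. It gives $O((n_1+n_2+\kappa^3)\log(1/\epsilon))$ queries, where $\kappa$ is a condition number, and tolerates a delay of at most $O(\Delta^{-1/2})$, where $\Delta$ is a sparsity constant. That speedup is measured against one sequential method. It leaves open how many processors *any* method can use while making a nearly optimal number of queries.

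Existing methods control either the queries or the rounds of adaptivity. Accelerated proximal gradient uses $\epsilon^{-1/2}$ rounds but makes a full pass in each. The cutting-plane method of Dong et al. (2022) makes nearly linearly many queries but treats them sequentially. We obtain nearly linear query complexity together with polynomially fewer rounds than acceleration. Our contributions are as follows.

- We give Async-ProxSCP, a sampled cutting-plane algorithm with the guarantees in Table 1. It does not require strong convexity.
- We prove matching lower bounds over the stated accuracy ranges. In particular, for smooth components at accuracy $1/n$, linear speedup is possible up to delay $\tilde\Theta(n^{2/3})$ and no further.
- We extend the $\sqrt n$ bound on rounds to sparse convex inner components when the outer components are nondecreasing.

These are query complexity results. Between rounds, the algorithm solves convex programs built from known functions, and we do not count that arithmetic.

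**Table 1:** Bounds for affine $G_j$, $n_1=n_2=n$ and unit problem constants, up to polynomials in $d$ and logarithms. The lower bounds on rounds take $d$ logarithmic and allow polynomially many queries.

| Method | Components | Queries | Rounds |
|---|---|---|---|
| Accelerated proximal gradient (Beck and Teboulle 2009) | smooth | $n\epsilon^{-1/2}$ | $\epsilon^{-1/2}$ |
| Smoothing each component (Duchi, Bartlett, and Wainwright 2012) | Lipschitz | $n\epsilon^{-2}$ | $\epsilon^{-1}$ |
| Dong et al. (2022), linear coupling | Lipschitz | $n$ | $n$ |
| **Async-ProxSCP** | smooth | $n$ | $\min\{\epsilon^{-1/3},n^{1/2}\}$ |
| **Lower bound** | smooth | $n$ | $\min\{\epsilon^{-1/3},n^{1/3}\}$ |
| **Async-ProxSCP** | Lipschitz | $n$ | $\min\{\epsilon^{-1/2},n^{1/2}\}$ |
| **Lower bound** | Lipschitz | $n$ | $\min\{\epsilon^{-1/2},n^{1/3}\}$ |

### Notations

- We write $n=n_1$, $X=\operatorname{dom}h$ and $z_i(x)=G(x)_{S_i}$. Padding with zeros, we take $z_i(x)\in\mathbb R^d$.
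- $x^*$ minimizes $H$, and $x$ is $\epsilon$-accurate if $H(x)-H(x^*)\le\epsilon$.
- $\|\cdot\|$ is the Euclidean norm, $v_+=\max\{v,0\}$ and $v_-=(-v)_+$.
- A *tangent* of a convex function at a point is an affine minorant that is exact there.
- $c$ and $C$ denote positive universal constants.

## Related Work

**Asynchronous Parallel Algorithms.** Sparsity has been used to control delay since HOGWILD! (Recht et al. 2011). Pedregosa, Leblond, and Lacoste-Julien (2017) handle block-separable regularizers, and Tyurin, Gruntkowska, and Richtárik (2024) treat nonconvex finite sums with unequal processor speeds. For dense smooth convex problems in high dimension, $T$ rounds leave error $\Omega(T^{-2})$ even with unlimited arithmetic (Woodworth et al. 2018). Our faster rate is therefore due to sparsity. Parallel lower bounds usually hide a sequence of directions in a space of high dimension (Nemirovski 1994; Bubeck et al. 2019). We keep that sequential structure, but spread each secret over many small components using sets with small intersections, as in Nisan and Wigderson (1994).

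**Variance Reduction and Cutting Planes.** Variance-reduced composition methods have polynomial dependence on $\kappa$ (Lian, Wang, and Liu 2017; Xu and Xu 2019). They allow general smooth inner functions, which we do not. Our closest predecessor is Dong et al. (2022), who minimize decomposable convex functions with a number of queries nearly linear in the sum of the component dimensions. Their dependence on $d$ is better than ours. We borrow their idea of charging cuts to an entropic potential (see also Bubeck and Eldan 2015). One-dimensional components were treated by Hochbaum and Shanthikumar (1990). Our reweighting of troublesome components follows ideas of Clarkson (1995) and Christiano et al. (2011).

## Asynchronous Proximal Sampled Cutting-Plane Algorithm

An outer query returns the value and a subgradient of one $F_i$ at a chosen point. An inner query returns the value or Jacobian of one $G_j$. A *round* is a set of queries chosen before any of their answers is seen.

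**Assumption 1** (Sparse Convex Structure). *Each $G_j$ is affine. Each $F_i:\mathbb R^d\to\mathbb R$ is convex and $B_F$-Lipschitz, with an $L_F$-Lipschitz gradient. We allow $L_F=\infty$, meaning that no smoothness is assumed.*

**Assumption 2** (Bounded Domain). *The function $h$ is known, proper, closed and convex, and $X$ is bounded. We know $x^0\in X$ and $D$ such that $\|z_i(x)-z_i(x^0)\|\le D$ for all $i$ and all $x\in X$.*

**Assumption 3** (Bounded Delay). *When query $k$ is chosen, the answers to queries $1,\dots,k-\tau-1$ are available, together with an arbitrary subset of the more recent answers. The output may use all answers.*

Assumption 3 corresponds to the inconsistent reads of Wang et al. (2019). Their policy evaluation objective has the structure of Assumption 1, with $d=2$.

One round of $2n_2$ queries determines $G$. By translation and scaling, we describe the algorithm for $z_i(x^0)=0$ and $B_F=D=1$. This replaces $\epsilon$ by $\epsilon/(B_FD)$ and $L_F$ by $L=L_FD/B_F$.

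Let $\mathcal B\subset\mathbb R^d$ be the centered ball of radius 2, with uniform distribution $\nu_0$. For a Lipschitz convex function $g$ and a *temperature* $t>0$, define

$$g^{[t]}(z)=\min_{\nu:\ \mathbb E_\nu u=z}\big\{\mathbb E_\nu g+t\,\mathrm{KL}(\nu\|\nu_0)\big\}
=\max_\xi\Big\{\langle\xi,z\rangle-t\log\mathbb E_{\nu_0}e^{(\langle\xi,u\rangle-g(u))/t}\Big\}.\tag{3}$$

This is the standard duality for exponential families (Wainwright and Jordan 2008). For $\|z\|<2$, the function $g^{[t]}$ is convex and differentiable, and its gradient is the maximizing $\xi$. The minimizing distribution $\pi$ has density proportional to $e^{-\Lambda/t}$ on $\mathcal B$, where

$$\Lambda(u)=g(u)-\langle\xi,u\rangle-\min_{w\in\mathcal B}\{g(w)-\langle\xi,w\rangle\}.\tag{4}$$

For each component, the algorithm keeps a maximum of tangents $\hat F_i\le F_i$, a temperature $t_i$, a convex penalty $\rho_i\ge0$ and a counter $c_i$. The *master problem* is

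$$V=\min_x\ nh(x)+\sum_i g_i^{[t_i]}(z_i(x)),\qquad g_i=\hat F_i+c_i\eta\rho_i.\tag{5}$$

Its solution determines $z_i,\xi_i,\Lambda_i,\pi_i$ and the covariance $\Sigma_i$ of $\pi_i$. The *probes* of component $i$ are $z_i$ and the $2d$ points obtained by adding or subtracting a column of $\frac15\Sigma_i^{1/2}$. The component is *stable* if

$$F_i(p)-\hat F_i(p)\le13dt_i\quad\text{at every probe }p.\tag{6}$$

We use the following parameters, without optimizing the constants:

$$S=\lceil\log_2(60d/\epsilon)\rceil,\quad \Gamma=S+1+\lceil\log_2n\rceil,\quad \alpha=\frac1{5000d\Gamma},\quad U=\frac{2\Gamma}\alpha,\quad \eta=\frac1{120dU},$$

$$K=\frac{4800\sqrt d}{\eta},\qquad W=\max\Big\{1,\min\big\{2^{S/2},(2^SL)^{1/3},\sqrt n\big\}\Big\},\qquad R=\lceil100dKUW\rceil .$$

---

**Algorithm 1: Async-ProxSCP**

Determine $G$. Query every $F_i$ at $0$, let $\hat F_i$ be the resulting tangent, and set $\rho_i=0$.

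**For** epochs $s=0,\dots,S$:

1. Set $\lambda_s=2^{-s}$, and set $t_i=\lambda_s$ and $c_i=0$ for all $i$.
2. **Repeat** until $R$ rounds have been recorded:
   - **Penalize.** Solve (5). While some $i$ has $t_i<1$ and $\eta\rho_i(z_i)\ge t_i$, increase $c_i$ by one, multiply $t_i$ by $1+\alpha$, and solve (5) again. The resulting state, denoted by a superscript $r$, is the state of this round.
   - **Test in parallel.** Select each $i$ independently with probability $p_i^r=\min\{1,t_i^r/(W\lambda_s)\}$, and query the selected components at their probes.
   - **Cut.** For every selected unstable $i$, add the tangent at a probe violating (6) to $\hat F_i$, and multiply $t_i$ by $1+\alpha$.
   - **Record** the round, unless $W=\sqrt n$ and a component with $p_i^r=1$ was cut.
3. With $\operatorname{avg}_r$ denoting the average over recorded rounds, set
$$\bar x_s=\operatorname{avg}_r x^r,\qquad \rho_i(u)=\min_{w\in\mathcal B}\big\{\operatorname{avg}_r\Lambda_i^r(w)+\|u-w\|\big\}.$$

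**Output** $\bar x=\sum_s4^s\bar x_s\big/\sum_s4^s$.

---

Under Assumption 3, we follow each round by $\tau$ filler queries, after which all its answers are available. This is the wait-and-collect device of Woodworth et al. (2018). Filler queries are included in our counts.

The design rests on the following accounting. The penalty $\rho_i$ measures how far component $i$ has moved from its positions in the previous epoch. Components that move little need to be tested only about once in $W$ rounds. Only $O(n/W)$ components move far enough to be tested in every round, and each is cut $\tilde O(1)$ times. Over about $W$ rounds, they contribute an average error of $\tilde O(W^{-2})$. Smoothness improves this to $\tilde O(W^{-3})$.

## Convergence Analysis

Define

$$T_\epsilon=\min\Big\{\Big(\frac{B_FD}{\epsilon}\Big)^{1/2},\Big(\frac{L_FD^2}{\epsilon}\Big)^{1/3}\Big\}.$$

### Upper Bound

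**Theorem 1.** *Let Assumptions 1 and 2 hold, let $0<\epsilon\le B_FD$, and put $T=1+\min\{T_\epsilon,\sqrt{n_1}\}$. With probability at least $0.99$, Async-ProxSCP returns an $\epsilon$-accurate point using $O(d^5\Gamma^5T)$ rounds and $O(n_2+d^6\Gamma^5n_1)$ queries, where $\Gamma=O(\log(2n_1dB_FD/\epsilon))$. Under Assumption 3, its query complexity is*

$$O\big(n_2+d^6\Gamma^5(n_1+\tau T)\big).\tag{7}$$

*Proof.* See Section A. □

**Remark 1.** For delays up to $\sqrt{n_1}$, the number of passes is polynomial in $d$ and logarithms, at every accuracy. No condition number appears. The sets $S_i$ may overlap arbitrarily, and $G$ and $h$ may couple all coordinates.

**Corollary 1.** *Replace the affinity of $G_j$ by the following conditions. Each $G_j$ is Lipschitz, depends on at most $d$ known coordinates, and has at most $d$ known nonzero output coordinates, all convex. Each $F_i$ is nondecreasing in every coordinate. Then $\tilde O(n_1+n_2+\tau\sqrt{n_1+n_2})$ queries suffice. The Lipschitz constants, the diameter of $X$ and $1/\epsilon$ enter only through logarithms.*

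*Proof.* See Section C. □

### Lower Bound

**Theorem 2.** *Let $Q\ge2$ and $d\ge C\log Q$. Suppose that a randomized algorithm makes at most $Q$ queries and finds an $\epsilon$-accurate point with probability at least $2/3$ on every instance satisfying Assumptions 1 and 2. Then its worst-case number of rounds is at least*

$$\Big\lfloor c\min\big\{T_\epsilon,(n_1/\log Q)^{1/3}\big\}\Big\rfloor .$$

*This holds even when $G$ is known and $h$ is the indicator of a flow polytope.*

*Proof.* See Section B. □

**Remark 2.** Some relation between $d$ and $Q$ is necessary. With $n_1(CB_FD/\epsilon)^d$ queries, all outer components can be tabulated in one round.

**Corollary 2.** *Let $C\log n_1\le d\le\operatorname{polylog}(n_1)$, $\tau\le n_1$ and $C\le T_\epsilon\le n_1^{1/3}$. Under Assumptions 1–3, the minimax query complexity with success probability $2/3$ is*

$$\tilde\Theta\big(n_1+n_2+\tau T_\epsilon\big).$$

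*Proof.* See Section C. □

**Remark 3.** The optimal sequential cost is $\tilde\Theta(n_1+n_2)$. Linear speedup relative to it is therefore possible precisely up to delay $\tilde\Theta((n_1+n_2)/T_\epsilon)$. With unit constants and $n_1=n_2=n$, this threshold is $\tilde\Theta(n\epsilon^{1/3})$ for smooth components and $\tilde\Theta(n\epsilon^{1/2})$ for Lipschitz components.

## Conclusion

For sparse convex compositions with logarithmic $d$, the optimal errors after $T\le n^{1/3}$ rounds of polynomially many queries are $\tilde\Theta(T^{-3})$ with smoothness and $\tilde\Theta(T^{-2})$ without it. Both are attainable with nearly linearly many queries. At higher accuracy, our bounds leave a gap between $n^{1/3}$ and $n^{1/2}$ rounds. Reducing the dependence on $d$ and the cost of the master problem also remains open.

## Supplementary Material

### A. Proof of Theorem 1

We use the normalized problem and write

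$$\Phi=nH,\qquad \Phi^*=\Phi(x^*),\qquad \hat\Phi(x)=nh(x)+\sum_i\hat F_i(z_i(x)).$$

The initial tangent ensures $0\le F_i(u)-\hat F_i(u)\le2\|u\|$. In particular, a component with $t_i\ge1$ is stable.

Call a penalization or a cut an *update*. Every update starts with $t_i<1$ and multiplies $t_i$ by $1+\alpha$, so each component has at most $U$ updates per epoch. Each $\rho_i$ is nonnegative, convex and 1-Lipschitz. Since $U\eta\le1$, each $g_i$ is 2-Lipschitz.

#### A.1 One Component

We omit the component index where possible. We use two standard facts: linear images of log-concave distributions are log-concave, and a real log-concave variable $Y$ of mean zero and variance one has density at most 1 and satisfies $\Pr(Y\ge0)\ge1/e$ (Lovász and Vempala 2007, Section 5).

**Lemma 1.** *Let $Z\sim\pi$, with mean $z$ and covariance $\Sigma$.*

1. *$\Lambda(z)\le\mathbb E\Lambda(Z)\le dt$.*
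2. *For $u\in\mathcal B$ and $v\in\mathbb R^d$, $\ |\langle v,u-z\rangle|\le4(d+\Lambda(u)/t)\|\Sigma^{1/2}v\|$.*
3. *For every probe $p$ and finite convex $\psi$, $\ \Pr(\psi(Z)\ge\psi(p))\ge1/6$. Moreover, $\Lambda(p)\le6dt$.*

*Proof.* Let $0<\theta<1$ and $\chi\ge0$. A change of variables and convexity of $\Lambda$ give

$$\mathbb E\chi(Z)\ge(1-\theta)^de^{-\theta\Lambda(u)/t}\,\mathbb E\big[\chi((1-\theta)Z+\theta u)\,e^{\theta\Lambda(Z)/t}\big].$$

For part 1, take $\chi=1$ and $\Lambda(u)=0$, apply Jensen's inequality, and let $\theta\to0$.

For part 2, take $\chi(w)=\langle v,w-z\rangle^2$ and $\theta=1/(2d+2\Lambda(u)/t)$. The prefactor is at least $1/e$, so $v^\top\Sigma v\ge e^{-1}\theta^2\langle v,u-z\rangle^2$. Now use $2\sqrt e<4$.

For part 3, note that $\Sigma\preceq4I$, so $p$ is interior to $\mathcal B$. A subgradient of $\psi$ at $p$ gives a halfspace through $p$ on which $\psi\ge\psi(p)$. Its boundary is within $1/5$ of a standard deviation of the mean, so its probability is at least $1/e-1/5>1/6$. Taking $\psi=\Lambda$ and using part 1 bounds $\Lambda(p)$. □

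**Lemma 2.** *Updating a set $I$ of components increases $V$ by at least $\frac1{20}\sum_{i\in I}t_i$, where the temperatures are those before the update.*

*Proof.* We first show that an update raises $g$ by at least $t$ on a set of $\pi$-probability at least $1/12$. For a penalization, apply Lemma 1(3) to $\eta\rho$ at $z$.

For a cut, let $\ell$ be the tangent at the violating probe $p$. The function $\psi=\ell-\hat F+\Lambda$ is convex, since it equals the accumulated penalty plus an affine function. Also $\psi(p)>13dt$. Hence $\psi(Z)>13dt$ with probability at least $1/6$, while $\Lambda(Z)>12dt$ with probability at most $1/12$. It follows that $\ell(Z)-\hat F(Z)\ge t$ with probability at least $1/12$.

Let $\tilde g\ge g$ and $\tilde t\ge t$ be the updated model and temperature. The first formula in (3) is nondecreasing in the temperature. Inserting the old $\xi$ in the second gives, for every $z'$,

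$$\tilde g^{[\tilde t]}(z')\ge g^{[t]}(z)+\langle\xi,z'-z\rangle-t\log\mathbb E_\pi e^{-(\tilde g-g)/t}\ge g^{[t]}(z)+\langle\xi,z'-z\rangle+\frac t{20}.$$

For components that are not updated, the same inequality holds without $t/20$. The old solution of (5) minimizes $nh(x)+\sum_i\langle\xi_i,z_i(x)\rangle$. Summing the inequalities and minimizing over $x$ proves the lemma. □

**Lemma 3.** *Suppose a component is stable. Let $a$ be any affine minorant of $F$ on $\mathbb R^d$, and put $\beta=(\hat F(z)-a(z))_++dt$. Then*

$$a(u)-\hat F(u)\le513\sqrt d\,\beta\,(d+\Lambda(u)/t)\qquad(u\in\mathcal B).\tag{8}$$

*If $L<\infty$, then also*

$$a(u)-\hat F(u)\le13\beta+22\sqrt{L\beta}\qquad(\|u\|\le1).\tag{9}$$

*Proof.* Put $\phi=\hat F-a$ and take $v\in\partial\phi(z)$. Stability gives $\phi\ge-13dt$ at all probes. In particular,

$$-\phi(u)\le13\beta+|\langle v,u-z\rangle|.\tag{10}$$

The function $\Lambda-\phi$ is convex. For opposite probes $p^+,p^-$, Lemma 1 therefore gives

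$$\phi(p^+)+\phi(p^-)-2\phi(z)\le\Lambda(p^+)+\Lambda(p^-)-2\Lambda(z)\le12dt.$$

Consequently $\langle v,p^\pm-z\rangle\le\phi(p^\pm)-\phi(z)\le\phi(z)+25dt\le25\beta$. This holds for all $d$ pairs, so $\|\Sigma^{1/2}v\|\le125\sqrt d\,\beta$. Lemma 1(2) and (10) give (8).

Suppose $F$ is $L$-smooth. An affine minorant with gap $\gamma$ at $z$ has slope within $\sqrt{2L\gamma}$ of $\nabla F(z)$, because its difference from $F$ is nonnegative and $L$-smooth. Both $a$ and $a+\phi(z)+\langle v,\cdot-z\rangle$ are minorants of $F$ with gap at most $13\beta$ at $z$. Thus $\|v\|\le2\sqrt{26L\beta}$. Since $\|u-z\|\le2$, (10) gives (9). □

#### A.2 Sampling

**Lemma 4.** *With probability at least $0.99$, both of the following hold.*

1. *For every component $i$ and every epoch, the sum of $p_i^r$ over the rounds in which $i$ is unstable is at most $4U$.*
2. *The total number of tests is at most $2\sum_{r,i}p_i^r+U$.*

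*Proof.* An epoch has at most $R+nU$ rounds, since every unrecorded round contains an update. If an indicator $I$ has conditional mean $p$, then $e^{p/2-I}$ and $e^{I-2p}$ have conditional expectation at most one.

Whether a component is unstable is determined before its test is sampled. Multiply the first expression over the unstable rounds of one component in one epoch. Markov's inequality gives $\frac12\sum p-\sum I\le U$ except with probability $e^{-U}$. Each such test causes an update, so $\sum I\le U$, proving part 1.

Multiplying the second expression over all sampling decisions proves part 2 in the same way. The total failure probability is at most $(n(S+1)+1)e^{-U}<0.01$. □

We work on this event from now on. Since $p_i^r\ge1/W$, every component is unstable in at most $4UW\le R/4$ rounds of each epoch.

#### A.3 One Epoch

For a tuple $a=(a_i)$ of affine minorants of the $F_i$, define

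$$e_i^r(a)=\hat F_i^r(z_i^r)-a_i(z_i^r),\qquad E_s^\pm(a)=\operatorname{avg}_r\sum_i\big(e_i^r(a)\big)_\pm,$$

where the average is over the recorded rounds of epoch $s$. Set $E_{-1}^+=0$.

By the subdifferential sum rule, there are tangents $a_i^*$ at $z_i(x^*)$ such that $x^*$ minimizes $nh(x)+\sum_ia_i^*(z_i(x))$. Hence

$$\hat\Phi^r(x^r)\ge\Phi^*+\sum_ie_i^r(a^*).\tag{11}$$

**Lemma 5.** *In epoch $s$, with $\lambda=\lambda_s$, the following hold.*

1. *Throughout the epoch, $\sum_it_i\le2n\lambda$.*
2. *In every round, $\hat\Phi^r(x^r)\le\Phi^*+3dn\lambda$.*
3. *For all tuples $a$ simultaneously, $E_s^-(a)\le\frac14E_{s-1}^+(a)+27dn\lambda$.*
4. *With the final model and the new penalties, every $x$ with $\hat\Phi(x)\le\Phi^*$ satisfies*
$$\Phi^*-\hat\Phi(x)+\sum_i\rho_i(z_i(x))+E_s^+(a^*)\le60dn\lambda .$$

*Proof.* We use induction on $s$. Part 4 holds initially with $\lambda_{-1}=2$, because $\rho_i=0$ and $\hat\Phi\ge\Phi-2n$.

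The three terms in part 4 are nonnegative, and $x^*$ always satisfies $\hat\Phi(x^*)\le\Phi^*$. Models only increase. Part 4 for the preceding epoch thus implies, throughout epoch $s$,

$$\min\hat\Phi\ge\Phi^*-120dn\lambda,\qquad E_{s-1}^+(a^*)\le120dn\lambda,\tag{12}$$

$$\sum_ic_i\eta\rho_i(z_i(x))\le U\eta\cdot120dn\lambda=n\lambda\quad\text{whenever }\hat\Phi(x)\le\Phi^*.\tag{13}$$

*Part 1.* Write $\Theta=\sum_it_i$. Jensen's inequality gives $g^{[t]}\ge g$, so $V\ge\Phi^*-120dn\lambda$ at the start of the epoch. By Lemma 2, $V$ has since increased by at least $(\Theta-n\lambda)/(20\alpha)$.

For an upper bound, evaluate (5) at $x^*$. In (3), use the uniform distribution on the ball of radius $\lambda$ around $z_i(x^*)$, whose divergence is $d\log(2/\lambda)\le d\Gamma$. With (13), this gives $V\le\Phi^*+3n\lambda+d\Gamma\Theta$. Therefore

$$\Theta-n\lambda\le20\alpha\,(123dn\lambda+d\Gamma\Theta)\le2480\alpha d\Gamma\Theta\le\Theta/2 .$$

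*Part 2.* The point $x^r$ minimizes $nh(x)+\sum_i\langle\xi_i^r,z_i(x)\rangle$. By (4), it also minimizes $nh(x)+\sum_i(g_i^r-\Lambda_i^r)(z_i(x))$. Let $\hat\Phi$ be the final model of the epoch. Using Lemma 1(1), part 1 and (13), we obtain

$$\hat\Phi^r(x^r)+\sum_i\Lambda_i^r(z_i(x))\le\hat\Phi(x)+3dn\lambda\quad\text{whenever }\hat\Phi(x)\le\Phi^*.\tag{14}$$

Take $x=x^*$.

*Part 3.* Stable components contribute at most $13d\Theta\le26dn\lambda$ in each round. In epoch 0 all components are stable, so assume $s\ge1$. Fix $a$ and define, using the preceding epoch,

$$b_i=\operatorname{avg}_{r'}\big[(e_i^{r'}(a))_++dt_i^{r'}\big].$$

Then $b_i\ge\lambda$ and $\sum_ib_i\le E_{s-1}^+(a)+4dn\lambda$.

Fix $i$ and $w\in\mathcal B$. Component $i$ was stable in at least three quarters of that epoch's recorded rounds. By Markov's inequality, one of these stable rounds has both $\beta\le3b_i$ and $\Lambda_i(w)\le3\operatorname{avg}_{r'}\Lambda_i^{r'}(w)$. Its temperature is at least $2\lambda$. Thus (8) gives, for every later model,

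$$a_i(w)-\hat F_i(w)\le2400\sqrt d\,b_i\big(d+\operatorname{avg}_{r'}\Lambda_i^{r'}(w)/\lambda\big).$$

The left side is 2-Lipschitz and $b_i\ge\lambda$. Minimizing over $w$ as in the definition of $\rho_i$ yields

$$a_i(u)-\hat F_i(u)\le2400\sqrt d\,b_i\,(d+\rho_i(u)/\lambda).$$

If $i$ is unstable in round $r$ of epoch $s$, then $t_i^r<1$. The penalization loop has stopped, so $\rho_i(z_i^r)<t_i^r/\eta$. Since $d\le1/\eta$ and $t_i^r\ge\lambda$,

$$(e_i^r(a))_-\le Kb_it_i^r/\lambda.\tag{15}$$

Call an unstable pair $(i,r)$ *cold* if $p_i^r<1$ and *hot* otherwise. For a cold pair, the right side of (15) equals $KWb_ip_i^r$. By Lemma 4, cold pairs contribute at most $(4KUW/R)\sum_ib_i$ to $E_s^-(a)$.

Every hot pair causes a cut. By part 1, at most $2n/W$ components ever reach temperature $W\lambda$. There are therefore at most $U$ hot pairs per component and $2nU/W$ in total. At least one of the following cases applies.

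- If $W=\sqrt n$, no recorded round contains a hot pair.
- If $W^2\ge1/\lambda$, use $(e_i^r(a))_-\le2$. Hot pairs contribute at most $4nU/(WR)\le n\lambda/2$.
- If $W^3\ge L/\lambda$, apply (9) in an earlier stable round with $\beta\le3b_i$. This gives
$$(e_i^r(a))_-\le39b_i+39\sqrt{Lb_i}\le59Wb_i+20L/W.$$
Hot pairs contribute at most $(59UW/R)\sum_ib_i+40nUL/(W^2R)$, and the last term is at most $n\lambda/2$.

In all cases, the choice of $R$ bounds the total contribution of unstable pairs by

$$\frac1{20d}\sum_ib_i+\frac{n\lambda}2\le\frac14E_{s-1}^+(a)+n\lambda .$$

This proves part 3. The event in Lemma 4 does not depend on $a$, so the bound holds for all $a$ at once.

*Part 4.* Average (14), use (11), and note that the new penalty satisfies $\rho_i\le\operatorname{avg}_r\Lambda_i^r$ on $\mathcal B$. The expression in part 4 is then at most $E_s^-(a^*)+3dn\lambda$. By part 3 and (12), this is at most $(30+27+3)dn\lambda$. □

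#### A.4 Accuracy and Cost

Let $\omega_s=4^s/\sum_{k=0}^S4^k$, and let $a_i$ be a tangent of $F_i$ at $z_i(\bar x)$. Convexity of $h$ gives

$$\Phi(\bar x)\le\sum_s\omega_s\operatorname{avg}_r\Big[nh(x^r)+\sum_ia_i(z_i^r)\Big]
=\sum_s\omega_s\Big[\operatorname{avg}_r\hat\Phi^r(x^r)-E_s^+(a)+E_s^-(a)\Big].$$

Apply parts 2 and 3 of Lemma 5. Since $\omega_s/4=\omega_{s-1}$, each term $\omega_sE_{s-1}^+(a)/4$ is cancelled by the preceding epoch. Hence

$$H(\bar x)-H(x^*)\le30d\sum_s\omega_s2^{-s}\le60d\,2^{-S}\le\epsilon .$$

Unrecorded rounds occur only if $W=\sqrt n$, and then number at most $2nU/W=2UW\le R$ per epoch. The algorithm therefore uses at most $2+2R(S+1)$ rounds.

In each round of the epochs, $\sum_ip_i^r\le2n/W$, and a test costs $2d+1$ queries. Finally, $R=O(d^{9/2}\Gamma^4W)$ and $W=O(\sqrt d\,T)$. Lemma 4(2) now gives the stated counts. Adding $\tau$ filler queries per round gives (7). □

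### B. Proof of Theorem 2

Normalize $B_F=D=1$. Let $T$ be the integer in the theorem, and assume $T\ge1$. We give a distribution of instances on which every deterministic algorithm with $T-1$ rounds and $Q$ queries succeeds with probability at most $1/10$. Averaging over random seeds then proves the theorem.

**Keys and addresses.** Put $q=10(Q+1)$, $J=512T$ and $A=\lfloor n/(TJ)\rfloor$. If the constant $c$ is small enough, then $A\ge6J\log q$ and $n\le2TAJ$. Assign to each *key* $k\in[q]$ a unit vector $e_k\in\mathbb R^p$, where $p=\lceil16\log q\rceil$, and a word $\sigma(k)\in[J]^A$. We require, for $k\ne k'$,

$$\langle e_k,e_{k'}\rangle\le\tfrac12,\qquad |\{a:\sigma(k)_a=\sigma(k')_a\}|\le2A/J.$$

For normalized random sign vectors and random words, a given pair violates these conditions with probabilities at most $e^{-p/8}$ and $e^{-A/(3J)}$. Both are at most $q^{-2}$, so a valid assignment exists. Fix one.

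**The known part.** Consider a graph with layers $0,\dots,T$, each a copy of $[q]$, and all edges between consecutive layers. Let $X$ be the polytope of nonnegative unit flows from vertex $k_0=1$ of layer 0 to layer $T$, and let $h$ be its indicator. Write $x_s(k,k')$ for the flow on an edge entering layer $s$.

Index the components by $(s,a,b)\in[T]\times[A]\times[J]$, and set any remaining components to zero. Let every $G_j$ be the linear map with blocks

$$z_{s,a,b}(x)=\frac13\sum_{k:\ \sigma(k)_a=b}\ \sum_{k'}x_s(k,k')\,(1,e_k,e_{k'})\in\mathbb R^{2p+1}.$$

Each block has dimension at most $d$, and its range over $X$ has diameter at most one. That range lies in the cone

$$\mathcal V=\{(w,u,v):\|u\|\le w,\ \|v\|\le w\}.$$

**The hidden part.** Choose $k_1,\dots,k_T$ independently and uniformly from $[q]$. Define

$$\ell_s(w,u,v)=\big(w-\langle e_{k_s},v\rangle\big)-16\big(w-\langle e_{k_{s-1}},u\rangle\big).$$

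This linear functional has norm at most 22. Call $(s,a,b)$ *active* if $b=\sigma(k_{s-1})_a$. Put $\mathcal C_i=\mathcal V\cap\{\ell_s\le0\}$ for an active component, and $\mathcal C_i=\mathcal V$ otherwise.

With $L'=\min\{L,T\}$, set

$$F_i(z)=\varphi(\operatorname{dist}(z,\mathcal C_i)),\qquad
\varphi(y)=\begin{cases}L'y^2/2,&y\le1/L',\\ y-1/(2L'),&y>1/L'.\end{cases}$$

This is a Moreau envelope of the distance function, so it is convex, 1-Lipschitz and $L'$-smooth. The unit flow along $k_0,\dots,k_T$ has objective zero. Thus $H(x^*)=0$.

**Accurate points find the last key.** Suppose $x\in X$ sends at most half of its flow to $k_T$. Let $\delta_s=\sum_{k'\ne k_s}x_s(k_{s-1},k')$. Flow conservation gives $\sum_s\delta_s\ge1/2$.

If $k=k_{s-1}$, the value $\ell_s(1,e_k,e_{k'})$ is zero for $k'=k_s$ and at least $1/2$ otherwise. If $k\ne k_{s-1}$, it is at least $-32$, and key $k$ contributes to at most $2A/J$ active components of layer $s$. Averaging over all $TA$ active components,

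$$\operatorname{avg}\ 3\ell_s(z_i(x))\ge\frac1T\sum_s\Big(\frac{\delta_s}2-\frac{64}J\Big)\ge\frac1{8T}.$$

Their average distance to $\mathcal C_i$ is therefore at least $1/(528T)$. By Jensen's inequality,

$$H(x)\ge\frac{TA}n\,\varphi\Big(\frac1{528T}\Big)\ge\frac{\min\{L,T\}}{2048\cdot528^2\,T^3}>\epsilon,$$

provided $c$ is small enough. Every $\epsilon$-accurate point thus sends more than half of its flow to $k_T$.

**A round reveals only one new key.** The value and gradient of $F_i$ at $z$ are determined by $z$ and its projection onto $\mathcal C_i$. Let $(w,u,v)$ be the projection of $z$ onto $\mathcal V$. If $\ell_s(w,u,v)\le0$, the two projections agree, and the answer is that of an inactive component.

If instead $\ell_s(w,u,v)>0$, then $\langle e_{k_{s-1}},u\rangle>7w/8$. At most one key can satisfy this inequality, because $\|e_k+e_{k'}\|\le\sqrt3<7/4$ for distinct keys.

Simulate the algorithm by answering round $r$ as if all components in layers above $r$ were inactive. The queries in round $r$ of this simulation depend only on $k_1,\dots,k_{r-1}$. A query in layer $s>r$ is thus independent of $k_{s-1}$, so its simulated answer is wrong with probability at most $1/q$. All other answers are correct. The simulation therefore agrees with the real execution except with probability $Q/q$.

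After $T-1$ rounds, the simulated output is independent of $k_T$. It is a feasible flow sending more than half of its mass to $k_T$ with probability at most $1/q$. The success probability is at most $(Q+1)/q=1/10$. □

### C. Proofs of the Corollaries

**Corollary 1.** Write $F(y)=\frac1{n_1}\sum_iF_i(y_{S_i})$. For each $j$, introduce a variable $w_j$ supported on the output coordinates of $G_j$. Restrict it to a ball around $G_j(x^0)$ containing $G_j(X)$. Consider

$$h(x)+F\Big(\frac1{n_2}\sum_jw_j\Big)+\frac{B_F}{n_2}\sum_j\big\|(G_j(x)-w_j)_+\big\|.$$

Since $F$ is nondecreasing and $B_F$-Lipschitz, this expression is at least $H(x)$. Equality holds when $w_j=G_j(x)$ for all $j$.

Apart from the regularizer, it is a sum of $n_1+n_2$ convex Lipschitz components. Each reads at most $2d$ coordinates of a known linear function of $(x,w)$ and can be queried using at most two original queries. Rescale the components to form an average, and apply Theorem 1 with $T\le1+\sqrt{n_1+n_2}$. □

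**Corollary 2.** Theorem 1 gives the upper bound. For the lower bound, delay every answer as long as Assumption 3 permits. Each group of $\tau+1$ consecutive queries is then a round. Apply Theorem 2 with $Q=n_1^2$. An algorithm must either exceed this budget or make $\tilde\Omega(\tau T_\epsilon)$ queries, and $n_1^2\ge\tau T_\epsilon$.

For the remaining terms, normalize $B_F=D=1$, so that $\epsilon<1/2$.

Take $X=[-1,1]^{n_1}$, $x^0=0$, $G(x)=x$, $S_i=\{i\}$ and $F_i(y)=\zeta_iy$, with independent random signs $\zeta_i$. After at most $n_1/2$ queries, the unqueried terms have a nonnegative sum at the output with probability at least $1/2$. The error is then at least $1/2$. This proves the $\Omega(n_1)$ bound.

Finally, take $X=[-1,1]$, $x^0=0$ and $F_i(y)=y$. Let one uniformly chosen inner component be $n_2\zeta x$, for a random sign $\zeta$, and let the others vanish. With at most $n_2/4$ queries, the success probability is at most $\frac14+\frac34\cdot\frac12<\frac23$. This proves the $\Omega(n_2)$ bound. The maximum of the three lower bounds is at least a third of their sum. □
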